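\documentclass[aps,prl,notitlepage,twocolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof~}}{\hfill$\blacksquare$\par\medskip}
\newenvironment{sketch}{\textit{Proof sketch.---}}{\par\medskip}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\En}{\mathcal{E}}

\begin{document}
\title{Absence of poor patch minima for parent Hamiltonians of injective isometric tensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One-dimensional sequential circuits train well in practice, but they are classically simulable. Their higher-dimensional counterparts, isometric tensor network states (isoTNS), are hard to simulate, and no exact way to move their orthogonality center is known. We prove that they can nevertheless be trained. Take a nearest-neighbor parent Hamiltonian of a uniformly injective isoTNS in any dimension, and use as ansatz the sequential circuit of arbitrary gates with the same bond dimensions. Then every circuit that misses the ground state can be improved by changing the gates in one patch, whose radius is independent of the system size. Patch updates converge from every initialization in polynomial time, even with sampled energies, although infinitesimal updates can be trapped. No spectral gap is assumed, and estimating local observables in these ground states is $\mathsf{BQP}$-complete. The mechanism is gauge rigidity combined with causality, and overparametrization can destroy it. On an $L\times L$ lattice, we give an example where enlarging the bond dimensions creates a trap of extensive energy that survives every update of radius $L/32$.
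\end{abstract}

\maketitle

\textit{Introduction.---}A variational quantum circuit is useful only if it can be trained and cannot be simulated. The two requirements tend to conflict. Shallow circuits can have many poor local minima~\cite{AK}, global overparametrization generally takes exponentially many parameters~\cite{Larocca}, and the structures that remove barren plateaus often permit classical simulation~\cite{Cerezo}.

Matrix product states (MPS), which are the outputs of one-dimensional sequential circuits, lie on the trainable side. The density matrix renormalization group (DMRG)~\cite{White} optimizes them reliably by updating a few neighboring tensors at a time. Zhang, Zhu, Liu, Zhang and Xiang~\cite{Zhang} proved that the local minimum distribution of MPS is independent of the orthogonality center. They found numerically that sequential circuits reach ground states contained in the ansatz, and attributed this to a local overparametrization made possible by moving the center. They proposed extending the theory to higher-dimensional networks that cannot be simulated classically. Benign landscapes have since been studied for tree networks~\cite{Furman}, which are again simulable.

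The natural setting for this question is that of isometric tensor network states (isoTNS)~\cite{ZP}, the outputs of higher-dimensional sequential circuits~\cite{Wei}. Estimating their local observables is $\mathsf{BQP}$-complete, even for injective tensors~\cite{MT}. They have been optimized successfully in numerical experiments~\cite{Lin,Slattery,Leontica}, but the robustness of these methods against local minima has remained an expectation~\cite{Leontica}. Nearby rigorous results address other settings. Thermal perturbations have no suboptimal minima for certain $\mathsf{BQP}$-hard Hamiltonians~\cite{CHPZ}, dissipation rapidly prepares nearly maximally injective networks~\cite{Baruah}, and variational circuits can be trained along adiabatic paths from warm starts~\cite{Zunkovic}.

In this work, we prove that constant-size updates of an isoTNS have no spurious minima, for parent Hamiltonians of uniformly injective isoTNS with the same bond dimensions. To our knowledge, this is the first published guarantee of convergence from arbitrary initialization for local energy minimization over isoTNS beyond one dimension. The proof never moves the orthogonality center. It shows that low energy forces the gates to be correct up to a unitary gauge, so that wrong gates can be repaired starting from the end of the circuit. We then show that the matching of bond dimensions cannot be dropped.

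\textit{Basic setup.---}Consider a connected graph with $N\ge2$ sites. Each site $v$ has a time $t(v)\in\{1,\dots,T\}$, where $T\le N$. Each edge joins consecutive times and is oriented forward. We assume that a ball of radius $r$ has at most $K(1+r)^k$ sites, for constants $K$ and $k\ge1$. The main example is a $k$-dimensional cubic lattice of side $L$, with $t(v)-1$ the distance from an arbitrarily placed orthogonality center, so that $T\le kL$.

Edge $e$ carries the space $\mathbb{C}^{\chi_e}$ with $\chi_e\le\chi$. Let $V_v^-$ and $V_v^+$ be the tensor products over the incoming and outgoing edges of $v$. A \emph{gate} is an arbitrary isometry
\begin{equation}
B_v:V_v^-\to\mathbb{C}^d\otimes V_v^+,
\end{equation}
where $\mathbb{C}^d$ is the physical site. Applying the gates in time order prepares the isoTNS $\ket{\Psi(B)}$. The same tensor defines a map from all virtual legs to the physical leg,
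\begin{equation}
\hat B_v\,\ket{a}\ket{b}=(I\otimes\bra{b})B_v\ket{a}.
\end{equation}

The target is a circuit $A$ that is \emph{$\sigma$-injective} for some $0<\sigma<1$, meaning $\|\hat A_vy\|\ge\sigma\|y\|$ for all $v$ and $y$. Almost every gate is injective once $d\ge\dim(V_v^-\otimes V_v^+)$, and a lattice built from finitely many such gates has $\sigma$ independent of $N$. For an edge $e=(u,v)$, contract $\hat A_u$ and $\hat A_v$ along $e$, and let $P_e$ project onto the range of the resulting map. A \emph{parent Hamiltonian} is any nearest-neighbor Hamiltonian
\begin{equation}\label{eq:H}
H=\sum_eh_e,\qquad \gamma(I-P_e)\le h_e\le I-P_e,
\end{equation}
with $\gamma>0$. Its unique ground state is $\ket{\Psi(A)}$, with energy zero~\cite{PVCW}. We minimize
\begin{equation}
\En(B)=\sum_e\varepsilon_e,\qquad \varepsilon_e=\bra{\Psi(B)}h_e\ket{\Psi(B)}.
\end{equation}
Except in Theorem~\ref{thm:trap}, $B$ has the same graph, orientation and bond dimensions as $A$. Positive constants $c,C$ depend only on $K,k,\chi,\sigma,\gamma$ unless stated otherwise.

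An \emph{$\ell$-patch update} is any change of the gates in a ball of radius $\ell$. An \emph{$\ell$-patch minimum} is a circuit whose energy no such update lowers. This is the notion of local minimum relevant to multi-site DMRG.

Some finite update is necessary for the class~\eqref{eq:H}. Take two sites with $d=4$ and $\chi=2$. Let $\ket{\psi}=(\ket{00}+\ket{11})/\sqrt2$, $\ket{\phi}=(\ket{22}+\ket{33})/\sqrt2$ and $H=I-\ket\psi\bra\psi-\frac12\ket\phi\bra\phi$. A state of Schmidt rank two at distance $s$ from $\ket\phi$ has overlap $O(s^2)$ with $\ket\psi$, so $\ket\phi$ is a poor local minimum in the ordinary sense.

\textit{Gauge rigidity.---}Inserting a unitary and its inverse on each edge, and multiplying gates by phases, changes neither the physical state nor the projectors $P_e$. We call this a choice of \emph{unitary gauge}. The first step is that the energy controls the distance to the target gate by gate. Below, $|e-v|$ is the distance from $v$ to the nearer endpoint of $e$.

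\begin{lemma}\label{lem:rigid}
Let $H$ be a parent Hamiltonian of a $\sigma$-injective circuit $A$. For every circuit $B$ with the same bond dimensions, $A$ has a unitary gauge in which
\begin{equation}\label{eq:rigid}
\|B_v-A_v\|^2\le C\sum_e(1-\sigma^2)^{|e-v|}\,\varepsilon_e
\end{equation}
at all sites $v$ simultaneously.
\end{lemma}

\begin{sketch}
Complete proofs of all results are in the Supplemental Material. Where the energy is small, the reduced state has the largest rank the bonds allow. This forces $B_v$ to be close to $A_v$ up to invertible matrices on the edges, which is a quantitative form of the fundamental theorem of injective networks~\cite{PG,Molnar}. These matrices need not be unitary. However, injective gates depolarize the virtual legs~\cite{MT}, so nonunitarity contracts as it propagates backward through the circuit.
\end{sketch}

No smallness assumption is made on $B$. Summing Eq.~\eqref{eq:rigid} over $v$ and replacing the gates one at a time gives, up to a phase,
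\begin{equation}\label{eq:fid}
\|\Psi(B)-\Psi(A)\|\le\sum_v\|B_v-A_v\|\le C\sqrt{N\En(B)}.
\end{equation}
Within the ansatz, low energy therefore implies high fidelity without a spectral gap.

\textit{Absence of poor patch minima.---}Lemma~\ref{lem:rigid} suggests replacing $B$ by $A$ on a patch. The difficulty is that this changes the input of every later gate in its causal cone. The circuit may run a fault-tolerant computation, so this influence need not decay, and a local repair could raise the energy by an amount proportional to the volume of the cone. Our main theorem shows that a safe place for a repair always exists.

\begin{theorem}\label{thm:main}
There is a radius $\ell$, depending only on $K,k,\chi,\sigma,\gamma$, with the following property. Let $H$ be a parent Hamiltonian of a $\sigma$-injective circuit, and let $B$ be any circuit with the same bond dimensions. Then some $\ell$-patch update $B'$ satisfies
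\begin{equation}\label{eq:gain}
\En(B')\le\En(B)-c\min\{\En(B)/N,\;T^{-3k}\}.
\end{equation}
In particular, every $\ell$-patch minimum prepares the ground state exactly. The update can be made along a continuous path on which the energy stays below $\En(B)+C$.
\end{theorem}

\begin{sketch}
The energy of an edge is bounded by the squared errors of its two gates, whatever state enters them. Later gates can thus amplify a change only to the extent that they are wrong themselves. We select a site by balancing the size of its error against its time, so that errors decay as a high power of the distance throughout its future. Around this site, a geometrically distributed radius, as in region growing~\cite{LS}, gives a patch whose interior energy exceeds the cost of its boundary. Repairing that patch gains more than its whole future can lose.
\end{sketch}

If the local minimum distribution of Ref.~\cite{Zhang} is defined with greedy patch updates in place of gradient flow, it is therefore a point mass at the ground energy. This holds for every initial ensemble.

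\textit{Trainability beyond classical simulation.---}The gain in Eq.~\eqref{eq:gain} is inverse polynomial, so it can be detected on a quantum device.

\begin{theorem}\label{thm:conv}
Under the assumptions of Theorem~\ref{thm:main}, the following hold for every initial circuit and $0<\epsilon<1$.

(i) Repeatedly making the best $\ell$-patch update reaches $\En\le\epsilon$ in $O(NT^{3k}+N\log(N/\epsilon))$ updates.

(ii) For fixed $d$, a random search over $\ell$-patch updates, which accesses $H$ only through sampled energies, reaches $\En\le\epsilon$ with probability at least $2/3$. It uses $\mathrm{poly}(N,1/\epsilon)$ runs of the circuit, with a degree depending only on $k$.
\end{theorem}

On a cubic lattice, (i) gives $O(N^4+N\log(1/\epsilon))$ updates in every dimension.

Malz and Trivedi~\cite{MT}, building on Ref.~\cite{ABN}, proved the following for square-lattice isoTNS with $\chi=2$ and $d=16$. For a sufficiently small constant $\sigma$, estimating local observables of $\sigma$-injective states to constant additive error is $\mathsf{BQP}$-complete. These states fit our setup: a dangling input leg is fixed to $\ket0$ and a dangling output leg is counted as physical, and both operations preserve $\sigma$-injectivity. By Theorem~\ref{thm:conv} and Eq.~\eqref{eq:fid}, local energy minimization prepares them in polynomial time from any initial circuit. No efficient classical algorithm reproduces its local measurement results for the whole class, unless $\mathsf{BQP}=\mathsf{BPP}$.

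\textit{Traps from overparametrization.---}The picture proposed for MPS~\cite{Zhang} suggests that larger bond dimensions should only help. In two dimensions this is false.

\begin{theorem}\label{thm:trap}
Let $D\ge2$, $d=D^2$, and let $L$ be a multiple of $32$. On the $L\times L$ lattice with the center at a corner, there is a $2^{-1/2}$-injective target with $\chi_e\in\{1,2\}$, and a parent Hamiltonian with $\gamma=1$, with the following property. The ansatz with bond dimension $D$ on every edge contains the ground state, but has an $(L/32)$-patch minimum of energy $L(L-8)/128$.
\end{theorem}

\begin{sketch}
The spare bonds carry entangled pairs that never reach a physical site. One half of each pair passes through a central region and fills its bonds, while the other half goes around it. The halves are then reunited and checked. Making useful entanglement in the central region disturbs the pairs, and a failed check excites a constant fraction of the lattice.
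\end{sketch}

The later gates act like a non-credible threat in game theory~\cite{Selten}: the threat is never carried out, so removing it gains nothing. With matched bond dimensions, the same Hamiltonian obeys Theorem~\ref{thm:main}.

\textit{Discussion.---}For parent Hamiltonians of injective isoTNS, trainability requires neither a movable orthogonality center nor classical simulability. It follows from two facts: every error in a gate, apart from gauge, is visible in the nearby energy, and a gate affects only its future. Theorem~\ref{thm:trap} shows what happens when the first fact fails. Virtual degrees of freedom that the Hamiltonian does not see can create traps stable on the scale of the whole lattice.

Our positive results are limited to frustration-free parent Hamiltonians of injective targets, and the patch radius we obtain is large. They do not cover the backward-evolved Hamiltonians of Ref.~\cite{Zhang}, which are nonlocal. The hardness statement concerns the trained state, and we do not claim that finding the optimal gates is classically hard. Natural next questions are frustrated perturbations, topologically ordered targets, and whether weak noise on the bonds removes the traps of Theorem~\ref{thm:trap}.

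\clearpage
\onecolumngrid
\begin{center}\textbf{\large Supplemental Material}\end{center}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}
\setcounter{secnumdepth}{2}

\section{Preliminaries and basic setup}

\subsection{Conventions}
Norms of operators are operator norms. The constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. A matrix is \emph{well conditioned} if it and its inverse have norm at most $C$. Put $\theta=1-\sigma^2$, and write $|u-v|$ for the graph distance. The growth assumption bounds the maximal degree $z$. It also bounds $\sum_v\vartheta^{|u-v|}$, uniformly in $u$, for each fixed $\vartheta<1$.

Every gate satisfies $\|\hat B_v\|^2\le\mathrm{Tr}\,\hat B_v^\dagger\hat B_v=\dim V_v^-\le C$. The pseudoinverse $\hat A_v^+$ is a left inverse of $\hat A_v$, of norm at most $1/\sigma$.

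Let $\omega_e=\sum_a\ket{aa}$ be the unnormalized entangled pair on the two ends of $e$, and let $\iota_e$ be the map $y\mapsto\omega_e\otimes y$. For $e=(u,v)$ put
\begin{equation}
\hat B_{uv}=(\hat B_u\otimes\hat B_v)\,\iota_e .
\end{equation}
Thus $P_e$ projects onto the range of $\hat A_{uv}$. Edges are always written in their forward direction.

\subsection{Causality}

\begin{lemma}\label{lem:causal}
Fix any unitary gauge of $A$, let $B$ be any circuit, and put $x_v=\|B_v-A_v\|^2$. For every edge $e=(u,v)$,
\begin{equation}\label{eq:upper}
\varepsilon_e\le2(x_u+x_v).
\end{equation}
Suppose that $B'$ agrees with $B$ outside a set $R$ containing neither $u$ nor $v$, and put $\Delta=\sum_{w\in R}\|B'_w-B_w\|$. Then the energy $\varepsilon'_e$ of $e$ in $B'$ satisfies
\begin{equation}\label{eq:sens}
|\varepsilon'_e-\varepsilon_e|\le2(x_u+x_v)\min\{1,2\Delta\}.
\end{equation}
Moreover, $\varepsilon'_e=\varepsilon_e$ unless a directed path leads from $R$ to $v$.
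\end{lemma}

\begin{proof}
First apply all gates of time at most $t(u)$ other than $u$, obtaining a unit vector $\varphi$. All inputs of the two-gate isometry $B_vB_u$ are then available, so it can be applied next. The remaining gates do not touch the physical sites $u,v$. Hence $\varepsilon_e=\bra\varphi O_e\ket\varphi$, where $O_e=(B_vB_u)^\dagger h_eB_vB_u$.

Equation~\eqref{eq:H} gives $h_e^{1/2}A_vA_u=0$, so
\[
0\le O_e\le\|B_vB_u-A_vA_u\|^2\le2(x_u+x_v).
\]
This proves Eq.~\eqref{eq:upper}. Passing to $B'$ leaves $O_e$ unchanged and moves $\varphi$ by at most $\Delta$, since all gates are isometries. This proves Eq.~\eqref{eq:sens}. Finally, gates from which $v$ cannot be reached may be applied after $B_v$, so they do not affect $\varepsilon_e$.
\end{proof}

\section{Theorems and proofs}

\subsection{Gauge rigidity: Proof of Lemma~\ref{lem:rigid}}

Let $X$ be a single site or the two endpoints of an edge. Let $V_{\partial X}$ be the tensor product over the edges with exactly one endpoint in $X$. Let $\eta_X^2$ be the sum of $\varepsilon_f$ over all edges $f$ touching $X$.

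\begin{lemma}\label{lem:local}
If $\eta_X\le c$, there is a well-conditioned matrix $M_X$ on $V_{\partial X}$ with $\hat B_X=\hat A_XM_X+O(\eta_X)$.
\end{lemma}

\begin{proof}
Write $\psi=\Psi(B)$ and $\eta=\eta_X$. Let $Y$ consist of $X$ and its neighbors. For each edge $f$ touching $X$, Eq.~\eqref{eq:H} gives $\|(I-P_f)\psi\|=O(\eta)$. Every $w\in Y$ is an endpoint of such an edge, so $\hat A_w\hat A_w^+\psi=\psi+O(\eta)$. Therefore
\[
\psi=\Big(\bigotimes_{w\in Y}\hat A_w\Big)\xi+O(\eta),\qquad \xi=\Big(\bigotimes_{w\in Y}\hat A_w^+\Big)\psi .
\]
The two pseudoinverses at the endpoints of $f$ map the range of $P_f$ into the range of $\iota_f$. Hence the orthogonal projector onto $\omega_f$ moves $\xi$ by $O(\eta)$. These projectors act on disjoint legs, so
\[
\xi=\Big(\bigotimes_{f\text{ touching }X}\omega_f\Big)\otimes\zeta+O(\eta)
\]
for some vector $\zeta$. Since $\|\psi\|=1$, we have $\|\zeta\|\ge c$ when $\eta$ is small.

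For $y\in V_{\partial X}$, define $Fy=(\bigotimes_{w\in Y\setminus X}\hat A_w)(y\otimes\zeta)$. Injectivity gives $\|Fy\|\ge c\|y\|$. Viewing $\psi$ as a matrix whose rows are indexed by the physical states of $X$, we have shown
\begin{equation}\label{eq:F}
\psi=\hat A_XF^{\mathsf T}+O(\eta).
\end{equation}

On the other hand, $\psi=\hat B_XZ^{\mathsf T}$ exactly, where $Z\ket a$ is the contraction of the other gates of $B$ with the legs $\partial X$ fixed to the basis state $a$. The vector $Z\ket a$ results from running the circuit with the gates in $X$ replaced by rank-one operators of norm one. So $\|Z\ket a\|\le1$ and $\|Z\|\le C$.

Multiply Eq.~\eqref{eq:F} by a right inverse of $F^{\mathsf T}$ of norm at most $C$. This gives $\hat B_XM'=\hat A_X+O(\eta)$ for a square matrix $M'$ with $\|M'\|\le C$. Since $\|\hat A_Xy\|\ge\sigma^2\|y\|$ and $\|\hat B_X\|\le C$, we get $\|M'y\|\ge c\|y\|$ for small $\eta$. Take $M_X=M'^{-1}$.
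\end{proof}

We now prove Lemma~\ref{lem:rigid} in three steps. For $e=(u,v)$ put $\eta_e=\eta_{\{u,v\}}$, and put $\kappa_v=\max_{e\ni v}\eta_e$. Call $e$ \emph{good} if $\eta_e\le c_0$, where $c_0$ is a sufficiently small constant.

\smallskip
\textit{Step 1: an invertible matrix on each edge.} Let $e=(u,v)$ be good. Apply Lemma~\ref{lem:local} to $\{u\}$, $\{v\}$ and $\{u,v\}$, and multiply by $\hat A_u^+\otimes\hat A_v^+$. This gives
\begin{equation}\label{eq:MM}
(M_u\otimes M_v)\,\iota_e=\iota_eM_{uv}+O(\eta_e).
\end{equation}
Expand $M_u=\sum_im_i\otimes E_i$ and $M_v=\sum_jn_j\otimes E'_j$, where $m_i,n_j$ act on the leg $e$ and $E_i,E'_j$ are matrix units on the other legs. Write $M_{uv}=\sum_{ij}\mu_{ij}E_i\otimes E'_j$. Then Eq.~\eqref{eq:MM} reads
\[
m_in_j^{\mathsf T}=\mu_{ij}I+O(\eta_e)\qquad\text{for all }i,j.
\]
Since $M_{uv}$ is well conditioned and of bounded size, some entry, which we label $\mu_{00}$, has modulus at least $c$. So $m_0$ and $n_0$ are well conditioned, and
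\[
m_i=(\mu_{i0}/\mu_{00})\,m_0+O(\eta_e),\qquad n_j^{\mathsf T}=\mu_{0j}\,m_0^{-1}+O(\eta_e).
\]
Put $G_e=m_0^{\mathsf T}$. Up to $O(\eta_e)$, the matrix $M_u$ is $G_e^{\mathsf T}$ tensored with an operator on its other legs. Likewise, $M_v$ is $G_e^{-1}$ tensored with an operator on its other legs. For edges that are not good, put $G_e=I$. All $G_e$ are well conditioned.

\smallskip
\textit{Step 2: the relation at each site.} Let $G_-$ and $G_+$ be the tensor products of the $G_e$ over the incoming and outgoing edges of $v$. We claim that there is a scalar $\lambda_v$ with
\begin{equation}\label{eq:GL}
B_v=\lambda_v(I\otimes G_+)A_vG_-^{-1}+O(\kappa_v),\qquad c\le|\lambda_v|\le C.
\end{equation}
If $\kappa_v>c_0$, this holds with $\lambda_v=1$, because both sides are bounded.

Otherwise all edges at $v$ are good. For each leg $e$, Step 1 shows that $\tilde M=M_v(G_-^{-1}\otimes G_+^{\mathsf T})^{-1}$ is within $O(\kappa_v)$ of an operator acting trivially on $e$. Taking the normalized partial trace over $e$ and tensoring with the identity is a contraction that fixes such operators. It therefore moves $\tilde M$ by $O(\kappa_v)$. Composing these contractions over all legs gives $\tilde M=\lambda_vI+O(\kappa_v)$. The bounds on $|\lambda_v|$ follow because $\tilde M$ is well conditioned. Thus $\hat B_v=\lambda_v\hat A_v(G_-^{-1}\otimes G_+^{\mathsf T})+O(\kappa_v)$, which is Eq.~\eqref{eq:GL}.

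\smallskip
\textit{Step 3: the edge matrices are nearly proportional to unitaries.} For a positive definite matrix $Q$, let $a(Q)$ be the logarithm of the ratio of its largest and smallest eigenvalues. This quantity is additive under tensor products. Put
\[
a_e=a(G_e^\dagger G_e),\qquad Q_\pm=G_\pm^\dagger G_\pm,\qquad \mathcal T_v(Q)=A_v^\dagger(I\otimes Q)A_v .
\]
Equation~\eqref{eq:GL} and $B_v^\dagger B_v=I$ give $Q_-=|\lambda_v|^2\mathcal T_v(Q_+)+O(\kappa_v)$. Both matrices have spectrum in $[c,C]$, so
\[
a(Q_-)\le a(\mathcal T_v(Q_+))+C\kappa_v .
\]

Let $Q_+$ have orthonormal eigenvectors $b_j$ and eigenvalues $\nu_j$. For a unit vector $y$,
\[
\bra y\mathcal T_v(Q_+)\ket y=\sum_j\nu_j\,\|\hat A_v(y\otimes\bar b_j)\|^2 .
\]
The weights sum to one, and each is at least $\sigma^2$. So the spectrum of $\mathcal T_v(Q_+)$ is bounded above by $\nu_{\max}$ and below by $\theta\nu_{\min}+(1-\theta)\nu_{\max}\ge\nu_{\min}^\theta\nu_{\max}^{1-\theta}$. Hence $a(\mathcal T_v(Q_+))\le\theta\,a(Q_+)$, and at every site
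\begin{equation}\label{eq:contract}
\sum_{e\text{ into }v}a_e\le\theta\sum_{e\text{ out of }v}a_e+C\kappa_v .
\end{equation}

Fix $v$. Let $\mathcal F_j$ be the set of sites reached from $v$ by a directed path of length $j$. These sites are at distance $j$ from $v$. Let $S_j$ be the sum of $a_e$ over all edges entering $\mathcal F_j$. Every edge leaving $\mathcal F_j$ enters $\mathcal F_{j+1}$, so Eq.~\eqref{eq:contract} gives $S_j\le\theta S_{j+1}+C\sum_{w\in\mathcal F_j}\kappa_w$. Also $S_T=0$. Iterating, every edge $e$ at $v$ satisfies
\[
a_e\le S_0+S_1\le C\bar\kappa_v,\qquad \bar\kappa_v=\sum_w\theta^{|w-v|}\kappa_w .
\]

Let $U_e$ be the unitary polar factor of $G_e$. Then $G_e=\|G_e\|U_e+O(a_e)$ and $G_e^{-1}=\|G_e\|^{-1}U_e^\dagger+O(a_e)$. Equation~\eqref{eq:GL} becomes
\[
B_v=\lambda'_v(I\otimes U_+)A_vU_-^\dagger+O(\bar\kappa_v).
\]
Comparing norms gives $|\lambda'_v|=1+O(\bar\kappa_v)$, so $\lambda'_v$ can be replaced by its phase. The $U_e$ and these phases define a single unitary gauge of $A$. In this gauge, the Cauchy--Schwarz inequality gives
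\[
\|B_v-A_v\|^2\le C\bar\kappa_v^2\le C\sum_w\theta^{|w-v|}\kappa_w^2\le C\sum_e\theta^{|e-v|}\varepsilon_e .
\]
The last step uses $\kappa_w^2\le\sum_{|e-w|\le1}\varepsilon_e$. This proves Lemma~\ref{lem:rigid}. \hfill$\blacksquare$

\subsection{Absence of poor patch minima: Proof of Theorem~\ref{thm:main}}

We prove a version that tolerates errors in the new gates, as needed for Theorem~\ref{thm:conv}.

\begin{lemma}\label{lem:descent}
There is a constant $\ell$ such that the following holds. Suppose $\En(B)>0$, and put $A$ in the gauge of Lemma~\ref{lem:rigid}. Then there are a set $R$ contained in a ball of radius $\ell$ and a number $x$ with
\begin{equation}\label{eq:x}
c\min\{\En(B)/N,\,T^{-3k}\}\le x\le4,
\end{equation}
such that $\|B_v-A_v\|\le C\sqrt x$ on $R$. Every $B'$ that agrees with $B$ outside $R$ has $\En(B')\le\En(B)+C$. If also $\|B'_v-A_v\|\le c\sqrt x$ on $R$, then $\En(B')\le\En(B)-cx$.
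\end{lemma}

Theorem~\ref{thm:main} follows by taking $B'_v=A_v$ on $R$. The continuous path exists because the complex isometries of a given shape form a path-connected set.

\medskip
\begin{proof}
\textit{Step 1: the center of the patch.} Put $x_v=\|B_v-A_v\|^2\le4$ and
\[
s_v=(4/x_v)^{1/(3k)}\in[1,\infty].
\]
By Eq.~\eqref{eq:upper}, $\max_vx_v\ge c\En(B)/N>0$. Let $o$ be a site minimizing $s_v-t(v)$. Write $s=s_o$, $x=x_o=4s^{-3k}$ and $|v|=|v-o|$. By the choice of $o$,
\begin{equation}\label{eq:score}
s_v\ge s+t(v)-t(o)\qquad\text{for all }v.
\end{equation}
In particular $s\le\min_vs_v+T$, which gives Eq.~\eqref{eq:x}. Also $s\le s_v+|v|\le s_v(1+|v|)$, so
\begin{equation}\label{eq:poly}
x_v\le x\,(1+|v|)^{3k}.
\end{equation}

\smallskip
\textit{Step 2: the size of the patch.} Define
\[
\beta(v)=\tfrac12\big(|v|-t(v)+t(o)\big).
\]
Since edges join consecutive times, $\beta(v)$ is a nonnegative integer, and along a forward edge it changes by $0$ or $-1$. For an integer $m\ge0$ to be chosen later, put
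\[
\rho(v)=\max\{\beta(v),\,|v|-m\},\qquad R_r=\{v:\rho(v)\le r\}.
\]
Then $\rho(o)=0$, and $\rho$ changes by at most one along any edge. The set $R_r$ is a widened future cone of $o$, cut off at distance $r+m$. Its interior energy and the error on its outer boundary are
\[
\mathcal I(r)=\sum_{e\subset R_r}\varepsilon_e,\qquad \mathcal B(r)=\sum_{\rho(v)=r+1}x_v .
\]
We claim that there are constants $c_1,C_2$, \emph{independent of $m$}, such that some integer $0\le r\le r_m:=\lceil C_2\log(m+2)\rceil$ satisfies
\begin{equation}\label{eq:J}
J(r):=\mathcal I(r)-2z\,\mathcal B(r)\ge c_1x .
\end{equation}

To see this, draw $r$ at random with $\Pr(r\ge j)=q^j$, where $\sqrt\theta\le q<1$. Put $W=\sum_vq^{\rho(v)}x_v\ge x$. Let $\rho(e)$ be the larger value of $\rho$ at the endpoints of $e$. Then
\[
\mathbb E\,\mathcal I=\sum_eq^{\rho(e)}\varepsilon_e,\qquad \mathbb E\,\mathcal B\le\frac{1-q}{q}\,W .
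\]
Lemma~\ref{lem:rigid} and $\rho(v)\ge\rho(e)-|e-v|-1$ give
\[
W\le C\sum_eq^{\rho(e)}\varepsilon_e\sum_v\theta^{(|e-v|-1)/2}\le C_1\,\mathbb E\,\mathcal I ,
\]
with $C_1$ independent of $q$ and $m$. Fix $q$ so close to one that $2z(1-q)/q\le1/(2C_1)$. With $c_1=1/(4C_1)$, we obtain $\mathbb EJ\ge2c_1x$.

By Eqs.~\eqref{eq:upper} and~\eqref{eq:poly}, $J(r)\le\mathcal I(r)\le Cx(1+r+m)^{4k}$. The values $r>r_m$ therefore contribute at most $Cx(1+m)^{4k}q^{r_m/2}$ to $\mathbb EJ$. This is at most $c_1x$ when $C_2$ is large, which proves Eq.~\eqref{eq:J}. Fix such an $r$ and put $R=R_r$.

\smallskip
\textit{Step 3: the cost in the future.} Let $B'$ agree with $B$ outside $R$. Let $\Gamma$ be the total change in energy of the edges that do not touch $R$.

By Lemma~\ref{lem:causal}, such an edge $(u,v)$ contributes only if $v$ can be reached from $R$. In that case $\beta(v)\le r$, and since $v\notin R$, we have $|v|>r+m$. So both endpoints $w$ satisfy $\beta(w)\le r+1$ and $|w|\ge m$. Suppose that
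\begin{equation}\label{eq:cond}
s+m\ge4(r_m+1).
\end{equation}
Then Eq.~\eqref{eq:score} gives $s_w\ge s+|w|-2\beta(w)\ge(s+|w|)/2$. By Eq.~\eqref{eq:sens},
\begin{equation}\label{eq:future}
|\Gamma|\le C\min\{1,\Delta\}\sum_{|w|\ge m}(s+|w|)^{-3k}\le C_3\min\{1,\Delta\}\,(s+m)^{-2k},
\end{equation}
with $C_3$ independent of $m$. The last step groups the sites by dyadic ranges of $s+|w|$ and uses the growth assumption.

\smallskip
\textit{Step 4: the choice of $m$.} Assume now that $\|B'_v-A_v\|\le\tau\le\sqrt x$ on $R$. We choose $m$ so that Eq.~\eqref{eq:cond} holds and $|\Gamma|\le c_1x/4$.

For $m=0$, the set $R$ lies within distance $r_0$ of $o$, so Eq.~\eqref{eq:poly} gives $\Delta\le C\sqrt x$. The right side of Eq.~\eqref{eq:future} is then at most $C\sqrt x\,s^{-2k}\le Cx\,s^{-k/2}$. Hence there is a constant $s_0\ge4(r_0+1)$ such that $m=0$ works whenever $s\ge s_0$.

If $s<s_0$, then $x>4s_0^{-3k}$. Take $m=m_0$, where $m_0$ is a constant with
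\[
m_0\ge4(r_{m_0}+1),\qquad C_3m_0^{-2k}\le c_1s_0^{-3k}.
\]
Such a constant exists because $r_m$ grows logarithmically.

In both cases $R$ lies within distance $\ell=m_0+r_{m_0}$ of $o$. Equation~\eqref{eq:poly} then gives $\|B_v-A_v\|\le C\sqrt x$ on $R$.

\smallskip
\textit{Step 5: the balance.} Before the update, the edges touching $R$ have energy at least $\mathcal I(r)$. Every site outside $R$ and adjacent to it has $\rho=r+1$. So Eq.~\eqref{eq:upper}, applied to $B'$, bounds their energy after the update by $2z|R|\tau^2+2z\mathcal B(r)$. Therefore
\[
\En(B')-\En(B)\le-J(r)+2z|R|\tau^2+|\Gamma|\le-c_1x/2
\]
when $\tau\le c\sqrt x$ with $c$ small enough.

The choice of $R$ did not depend on $B'$. For arbitrary gates on $R$, the edges touching $R$ have energy at most $z|R|$, and Eq.~\eqref{eq:future} gives $|\Gamma|\le C_3$. Hence $\En(B')\le\En(B)+C$.
\end{proof}

\subsection{Convergence: Proof of Theorem~\ref{thm:conv}}

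(i) The initial energy is at most $zN$. While $\En/N\ge T^{-3k}$, each update gains at least $cT^{-3k}$, so this stage takes $O(NT^{3k})$ updates. Afterwards each update multiplies $\En$ by at most $1-c/N$, so $O(N\log(N/\epsilon))$ further updates suffice.

(ii) In this part, constants may also depend on $d$. While $\En>\epsilon$, the number $x$ in Lemma~\ref{lem:descent} is at least $x_*=c\min\{\epsilon/N,T^{-3k}\}$. The corresponding gain is at least $g=cx_*$. One trial of the search is as follows.
\begin{enumerate}
\item Choose uniformly a site, a subset of the ball of radius $\ell$ around it, and a scale $\lambda$ among the numbers $2,1,\frac12,\dots$ that are at least $\sqrt{x_*}$.
\item Replace each gate in the subset by an independent Haar-random isometry, conditioned to lie within distance $\lambda$ of the current gate.
\item Estimate the old and new energies to accuracy $g/8$. Accept the update if the estimated decrease is at least $g/2$.
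\end{enumerate}

Suppose $\En>\epsilon$. The improving gates in Lemma~\ref{lem:descent} form balls of radius $c\sqrt x$, which lie within distance $C_4\sqrt x$ of the current gates, for some $C_4\ge1$. With probability at least $c/(N\log(N/\epsilon))$, the trial selects the set $R$ and the smallest scale $\lambda\ge\min\{2,C_4\sqrt x\}$. This scale is at most $2C_4\sqrt x$.

The isometries at a site form a compact homogeneous manifold of bounded dimension $b$. The Haar measure of a ball of radius $\lambda\le2$ is therefore comparable to $\lambda^b$. Given the choices above, all new gates thus land in the improving balls with probability at least $c$, and the energy then drops by at least $g$.

If the estimates have the stated accuracy, every such trial is accepted, and every accepted trial lowers the energy by at least $g/4$. There are then at most $4zN/g$ acceptances. By Markov's inequality, $O(N^2g^{-1}\log(N/\epsilon))$ trials suffice, except with probability $1/6$ or when an estimate fails. Measure each $h_e$ on $O(N^2g^{-2}\log(N/\epsilon))$ runs per estimate. By Hoeffding's inequality and a union bound, all estimates are then accurate except with probability $1/6$. Since $g^{-1}=O(N/\epsilon+N^{3k})$, the total number of runs is polynomial, with a degree depending only on $k$. \hfill$\blacksquare$

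\subsection{Traps from overparametrization: Proof of Theorem~\ref{thm:trap}}

Put $n=L/4$. Sites are pairs $(i,j)$ with column $i$ and row $j$ in $\{1,\dots,4n\}$. Edges point toward increasing $i$ and $j$. Each physical site consists of two $D$-level qudits. We use three squares of sites,
\[
\Lambda_1=(5n/4,\,7n/4]^2\ \subset\ \Lambda_2=(n,\,2n]^2,\qquad \Lambda_3=(3n,\,4n]^2 .
\]

\smallskip
\textit{The target.} Call the $n(n-2)/4$ horizontal edges inside $\Lambda_1$ \emph{active}. On each active edge, the second qudit of the left site and the first qudit of the right site share the Bell pair $(\ket{00}+\ket{11})/\sqrt2$. Let $\Pi_e$ be the projector onto this pair. All other qudits are in $\ket0$.

Take $\chi_e=2$ on active edges and $\chi_e=1$ elsewhere. A target gate moves an active input into its first qudit, and creates a Bell pair between its second qudit and an active output. The singular values of each $\hat A_v$ are $1$ or $2^{-1/2}$. Let $h_e=I-P_e$. We use three properties of this Hamiltonian.
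\begin{itemize}
\item On active edges, $h_e\ge I-\Pi_e$.
\item On edges inside $\Lambda_3$, $h_e=I-\ket{0000}\bra{0000}$.
\item The all-zero product state has energy $1/2$ on active edges and $0$ on all others. Its total energy is $E_*=n(n-2)/8=L(L-8)/128$.
\end{itemize}
Since $d=D^2$, every target gate extends to an isometry with bonds of dimension $D$. So the enlarged ansatz contains the ground state.

\smallskip
\textit{The trapped circuit.} Regard every row and column as a $D$-level wire that starts in $\ket0$. A site with $\max\{i,j\}\le3n$ applies a unitary to its two wires and emits the physical state $\ket{00}$. Let $U$ be a unitary with $U\ket{00}=\ket\Phi=D^{-1/2}\sum_a\ket{aa}$. For each $j\in(n,2n]$, use
\[
U\ \text{at }(j-n,\,j),\qquad \mathrm{SWAP}\ \text{at }(j-n,\,j+n)\text{ and }(j+n,\,j),\qquad U^\dagger\ \text{at }(j+n,\,j+n).
\]
At all other such sites use the identity. The two halves of the $j$th pair travel around opposite sides of a rectangle, and different pairs use different rows and columns. One half crosses $\Lambda_2$ along row $j$, and its partner avoids $\Lambda_2$. The last gate returns the pair to $\ket{00}$.

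A site with $\max\{i,j\}>3n$ moves its input $\ket{a,b}$ into its physical qudits. On each outgoing edge it sends $\ket0$ if $a=b=0$, and $\ket1$ otherwise. This is an isometry that maps basis states to basis states. If any wire enters this outer zone with a nonzero label, every site of $\Lambda_3$ emits a nonzero label, and all $2n(n-1)$ terms inside $\Lambda_3$ are violated.

In the circuit just described, every wire enters the outer zone in $\ket0$. It therefore prepares the all-zero state, with energy $E_*$.

\smallskip
\textit{Stability.} A ball of radius $L/32=n/8$ either misses $\Lambda_1$ or lies inside $\Lambda_2$. If an update misses $\Lambda_1$, the sites of $\Lambda_1$ still emit $\ket{00}$, so the energy is at least $E_*$.

Now change the gates in $\Lambda_2$ arbitrarily, and consider the state after all gates with $i,j\le2n$. Let $\Pi$ be the projector onto $\ket\Phi^{\otimes n}$, acting on the $n$ row wires leaving $\Lambda_2$ and their partners. Put $\langle\Pi\rangle=1-p$. With probability $p$, some gate $U^\dagger$ returns a nonzero label. The energy inside $\Lambda_3$ is therefore at least $2n(n-1)p$.

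Fix an active edge $e$ and cut the lattice vertically through it. The partners are on the left of the cut, and the outgoing row wires are on the right. Rows $j\le n$ carry $\ket0$, so only $n$ wires can carry entanglement across the cut. The state thus has Schmidt rank at most $D^n$. The product $\Pi\,\Pi_e$ projects onto a maximally entangled state of Schmidt rank $2D^n$ across the same cut.

Measure all registers on which $\Pi\,\Pi_e$ acts trivially in a product basis. This does not increase the Schmidt rank. By the Cauchy--Schwarz inequality, each resulting state has squared overlap at most $D^n/(2D^n)$ with the maximally entangled state~\cite{TH}. Hence $\langle\Pi\,\Pi_e\rangle\le1/2$. The two projectors commute, so $\langle\Pi_e\rangle\le1/2+p$. The total energy is therefore at least
\[
\frac{n(n-2)}4\Big(\frac12-p\Big)+2n(n-1)\,p\ \ge\ E_* .
\]
No update of radius $L/32$ lowers the energy, which proves Theorem~\ref{thm:trap}. \hfill$\blacksquare$

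\end{document}
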